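# MULTILINEAR SINGULAR VALUE DECOMPOSITION OF A GAUSSIAN LOW-RANK TENSOR FROM A NEARLY MINIMAL NUMBER OF RANDOM FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic algorithms that complete an $n\times n\times K$ tensor of multilinear rank $(R,R,S)$ from mode-3 fibers rely on slices with at least $R$ observed fibers. Under random sampling this takes on the order of $nR$ fibers, although a parameter count asks for only about $2nR/S$. We close this gap, up to a logarithm, for tensors with a Gaussian core, Gaussian factors in the first two modes and an orthonormal third factor. We assume $R^\gamma\le S\le R^2$ for an arbitrary fixed $\gamma>0$, and $\log n\le R\le n^c$ for a small constant $c>0$. With any fixed confidence, $O(n(1+R/S)\log n)$ noiseless random fibers then suffice for recovery to arbitrary precision in polynomial time. For multilinear rank $(R,R,R)$ this is $O(n\log n)$ fibers, which is optimal up to a constant. If $K$ is at most a small power of $n$, the algorithm also tolerates Gaussian noise as strong as the signal. The main step computes the core before the factor matrices, from moments of the fibers on small trees in the observation pattern.

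**Key words.** tensor, multilinear singular value decomposition, completion, fiber sampling, method of moments, sample complexity.

## 1. Introduction.

The multilinear singular value decomposition (MLSVD) describes a tensor by one subspace per mode and a small core [6]. Many data sets are acquired as whole fibers along one mode, such as time series or spectra. The cost of acquisition is then the number of fibers, and one would like to know how small this number can be.

Sørensen, Hendrikx and De Lathauwer [18] showed that the MLSVD of such a tensor can be computed by standard linear algebra. They obtain each factor matrix from overlapping, fully observed submatrices of an unfolding, and then solve for the core. There are related methods for the canonical polyadic decomposition [17] and for tensor trains [16]. The submatrices used in [18] must have the same rank as the unfolding. For multilinear rank $(R,R,S)$, this calls for slices with at least $R$ observed fibers. Completing the frontal slices or the unfoldings as matrices has the same requirement.

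This leaves much of the information unused. A fiber carries $S$ numbers and a row of a factor matrix has $R$ unknowns, so about $R/S$ fibers per row might be enough. The difficulty is that the equations for a row involve the unknown core, while the usual equations for the core involve the unknown factors.

Other results on completion do not settle the question. The conditions in [3] concern identifiability and give no efficient algorithm. The polynomial-time guarantees in [14, 22] assume that entries are sampled individually. Cross sampling [23] and wedge sampling [13] reach nearly linear sample sizes with specially designed patterns. We know of no earlier polynomial-time guarantee for uniformly random fibers that matches the parameter count when the multilinear rank grows.

Our results concern the Gaussian model (2.1). They assume that $R^\gamma\le S\le R^2$, that $R\ge\log n$, and that $n$ exceeds a large fixed power of $R$ (of $RK$ if there is noise). The contributions are as follows.

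- We compute the core, up to orthogonal changes of basis, from $n\log n$ random fibers without estimating the factor matrices (Theorem 3.3). This works even if $S$ is much smaller than $R$.
- We recover a noiseless tensor to any precision from $O(n(1+R/S)\log n)$ random fibers (Theorem 5.1). The running time is a polynomial whose degree does not depend on the ranks.
- Every method needs on the order of $n(R/S+\log n)$ random fibers, and the working assumption of [18] needs on the order of $nR$ (Proposition 2.1). Our bound is thus optimal up to a logarithm, and up to a constant if $S\ge R$.
- With Gaussian noise, the squared relative error is at most the noise-to-signal power ratio times the number of parameters per observed entry, up to a logarithm and a chosen tolerance.

The guarantees in [18] are deterministic and apply at small sizes. Ours are probabilistic, and the constants are large.

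Several ingredients are borrowed. Conditionally independent views of a latent variable are standard in moment methods [2], as are long observation windows for hidden Markov models [1]. Chen, Li, Li and Zhang [5] recover quadratic forms in a Gaussian vector from second and third moments when the forms span the symmetric matrices. We show that paths of bounded length supply such a spanning family, and we recover the forms by the Peirce decomposition [7]. Spectral initialization and stochastic gradient refinement are known from matrix completion [12, 11].

Section 2 describes the model. The core is estimated in section 3 and the factor matrices in section 4. Section 5 gives the overall algorithm and its guarantee.

**Notation.** All quantities are real. A tensor $\mathcal H\in\mathbb R^{R\times R\times K}$ has frontal slices $H_k$, and $\mathcal H(a,b)=(a^TH_kb)_k\in\mathbb R^K$. The mode-$m$ product is $\cdot_m$. The spectral norm, Frobenius norm and $m$th largest singular value are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\sigma_m$. The space $\mathrm{Sym}$ of symmetric $R\times R$ matrices carries the trace inner product. The adjoint of a linear map $L$ is $L^*$. We write $\lesssim$ for inequality up to an absolute constant.

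## 2. Fiber-wise observed Gaussian tensors.

Let $A,B\in\mathbb R^{n\times R}$ and $\mathcal N\in\mathbb R^{R\times R\times S}$ have independent standard normal entries. Let $C\in\mathbb R^{K\times S}$ be a fixed unknown matrix with orthonormal columns. We consider

$$\mathcal X=\mathcal G\cdot_1A\cdot_2B,\qquad \mathcal G=(RS)^{-1/2}\,\mathcal N\cdot_3C. \tag{2.1}$$

We call $\mathcal G$ the core; it has absorbed the third factor. If $a_i^T$ and $b_j^T$ are the rows of $A$ and $B$, then $x_{ij:}=\mathcal G(a_i,b_j)$ and $\mathbb E\|x_{ij:}\|^2=R$.

We draw $F$ independent uniform pairs $(i_t,j_t)$ and observe

$$z_t=x_{i_tj_t:}+\xi_t,\qquad \xi_t\sim N(0,\tau^2I_K),\qquad \tau^2=\sigma^2R/K,$$

with independent noise vectors. The relative noise level $\sigma\in[0,1]$ need not be known. The ranks are known, and we set $\rho=1+R/S$.

Fix $\gamma\in(0,1]$. For a large constant $\kappa$ we assume

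$$R\ge\max(\kappa,\log n),\qquad R^\gamma\le S\le\min(R^2,K),\qquad n\ge(RK)^\kappa. \tag{2.2}$$

Below, $o(1)$ refers to $R\to\infty$, and "w.h.p." means with probability $1-o(1)$. The symbol $\mathrm{poly}$ stands for a power of $RK$ whose exponent depends only on $\gamma$ and may change between occurrences.

**PROPOSITION 2.1.** *Assume (2.1), (2.2) and $\sigma=0$.*

1. *If $F\le2R(n-R)/S$ or $F\le\frac12n\log n$, then w.h.p. infinitely many tensors of multilinear rank $(R,R,S)$ agree with the observations.*
2. *If $F\le nR/20$, then w.h.p. the mode-1 and mode-2 unfoldings have no fully observed submatrix of rank $R$.*

*Proof.* For fixed $C$, the law of $\mathcal X$ has a density on an algebraic manifold of dimension $2R(n-R)+R^2S$. The observation map has locally constant rank almost everywhere, and that rank is at most $FS$. The constant rank theorem gives the first case of part 1. In the second case, the coupon collector bound shows that w.h.p. some index $i$ is never drawn, so $a_i$ can be varied.

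For part 2, a given horizontal or lateral slice receives at least $R$ draws with probability at most $(eF/(nR))^R\le(e/20)^R$. There are $2n\le2e^R$ such slices. Hence w.h.p. every column of the two unfoldings has fewer than $R$ observed entries. ∎

The next lemma collects regularity properties. Property (2.5) is the quantum expander property, familiar for random matrices [10].

**LEMMA 2.2.** *Assume (2.1) and (2.2). W.h.p., $\|A^TA/n-I\|_2=o(1)$ and $\max_i\|a_i\|\le3\sqrt R$, and likewise for $B$. Moreover, w.h.p. every $\mathcal H$ with $\|\mathcal H-\mathcal G\|_F\le2/R$ satisfies*

$$\Big\|\sum_kw_kH_k\Big\|_2\lesssim\sqrt{\rho/R}\,\|w\|\quad\text{for all }w\in\mathbb R^K, \tag{2.3}$$

$$\Big\|\sum_kH_kH_k^T-I\Big\|_2+\Big\|\sum_kH_k^TH_k-I\Big\|_2=o(1), \tag{2.4}$$

$$\Big\|\sum_kH_kYH_k^T-\frac{\operatorname{tr}Y}{R}I\Big\|_F\le o(1)\|Y\|_F\quad\text{for all }Y\in\mathbb R^{R\times R}. \tag{2.5}$$

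*Proof.* The claims on $A$ and $B$ are standard Gaussian bounds [21]; the row bound uses $R\ge\log n$.

First let $\mathcal H=\mathcal G$. By orthogonal invariance we may take $C=I$. A union bound over nets of the three unit spheres bounds the trilinear form of $\mathcal N$ by $O(\sqrt{R+S})$, which gives (2.3).

The event $\|N_s\|_2\le3\sqrt R$ fails with probability at most $e^{-R/2}$, so we may condition on it for every $s$. The slices remain independent and orthogonally invariant on both sides. The sums in (2.4) and (2.5) therefore have the stated means, up to a factor $1+o(1)$. Their terms $G_sG_s^T$, $G_s^TG_s$ and $G_s\otimes G_s$ have norm at most $9/S$. By the matrix Bernstein inequality [20], the deviations are w.h.p. $O(\sqrt{\log R/S})=o(1)$.

Finally, $\|\mathcal G\|_F\lesssim\sqrt R$. Passing from $\mathcal G$ to $\mathcal H$ thus changes the operator norm in (2.3) by $O(1/R)$, and those in (2.4) and (2.5) by $O(R^{-1/2})$. ∎

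## 3. Core estimation: moments on trees.

### 3.1. Problem definition.

The observation graph is the bipartite graph with one vertex for each row of $A$ and $B$, and one edge for each observed fiber. Put $\ell=2\lceil2/\gamma\rceil+1$. Let $\mathsf T$ be the tree that consists of a central edge and, at each of its endpoints, three pendant paths of $\ell$ edges. We call these paths *legs*.

On a copy of $\mathsf T$ in the observation graph, the vertices carry independent standard normal vectors. Let $a$ and $b$ be the vectors on the central edge. The symbol $\mathbb E$ in this section averages over vertex vectors and noise, with $\mathcal G$ fixed.

List the observed fibers on a leg as $z_1,\dots,z_\ell$, starting at the center. The *feature vector* of the leg is

$$f=\big(z_1^{\otimes2},\ z_1^{\otimes2}\otimes z_2^{\otimes2},\ \dots,\ z_1^{\otimes2}\otimes\cdots\otimes z_\ell^{\otimes2}\big),\qquad \bar f=f-\mathbb Ef.$$

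It has at most $\mathrm{poly}$ entries. For a leg at $a$, only $z_1$ depends on $a$. Each entry of $\mathbb E[f\mid a]$ is therefore a quadratic form in $a$ plus a constant, and

$$\mathbb E[\bar f\mid a]=L_A(aa^T-I) \tag{3.1}$$

for a linear map $L_A$ on $\mathrm{Sym}$. Legs at $b$ define $L_B$ in the same way.

### 3.2. Conditioning of the feature maps.

We will show that $L_A$ and $L_B$ are injective and polynomially conditioned. For $S<R$, legs of length one cannot achieve this, for reasons of dimension.

Two tools are needed. If the covariance of a Gaussian vector $x$ has at least $D$ eigenvalues that are at least $\alpha^2$, then, whatever the mean,

$$\mathbb P(\|x\|\le t)\le(t/\alpha)^D. \tag{3.2}$$

This follows by considering $D$ independent coordinates. The second tool is a net argument.

**LEMMA 3.1.** *Suppose that a set $\Omega$ has $\epsilon$-nets of size at most $(18/\epsilon)^d$ for $0<\epsilon<1$, with $d\ge1$. Let $\phi\ge0$ be a random function on $\Omega$ that is w.h.p. $\mathrm{poly}$-Lipschitz. If $\mathbb P(\phi(\omega)\le t)\le(\mathrm{poly}\cdot t)^{2d}$ for all $\omega\in\Omega$ and $t>0$, then w.h.p. $\inf\phi\ge1/\mathrm{poly}$.*

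*Proof.* Let $P$ bound both polynomial factors and take a $(t/P)$-net. The probability that $\phi$ is $P$-Lipschitz and $\inf\phi<t$ is at most $(18P/t)^d(2Pt)^{2d}=(72P^3t)^d$. Choose $t=1/(72P^3R)$. ∎

For the unit sphere of $\mathbb R^R$ we may take $d=R$. For any set of $R\times R$ matrices of rank at most $r$ and unit Frobenius norm we may take $d=3Rr$. Indeed, the set of all such matrices has $\epsilon$-nets of size $(9/\epsilon)^{(2R+1)r}$ [4].

**LEMMA 3.2.** *Assume (2.1) and (2.2). W.h.p. over the core, all singular values of $L_A$ and $L_B$, as maps on $\mathrm{Sym}$, lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. In particular, both maps are injective.*

*Proof.* W.h.p. $\|N_s\|_2\le R$ for all $s$, which gives the upper bound. Also, w.h.p. $\sigma_R(N_1)\ge R^{-2}$, because $\mathbb P(\sigma_R(N_1)\le t)\le2.35\,t\sqrt R$ [15]. Fix such an $N_1$.

Choose $\ell$ disjoint groups of $h=\lfloor(S-1)/\ell\rfloor$ indices in $\{2,\dots,S\}$. For large $R$ we have $h\ge72R^{\gamma/2}$. Define lists of symmetric matrices by $\mathscr A_0=\mathscr B_0=\emptyset$ and

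$$\mathscr A_k=\mathscr A_{k-1}\cup\{N_sQN_1^T+N_1QN_s^T:\ s\text{ in group }k,\ Q\in\mathscr B_{k-1}\cup\{I\}\}.$$

Define $\mathscr B_k$ in the same way from $\mathscr A_{k-1}$, with all slices transposed. The lists have at most $\mathrm{poly}$ members, each of norm at most $\mathrm{poly}$.

*Reduction to the lists.* We claim that each member of $\mathscr A_k$ equals $L_A^*c$, where $\|c\|\le\mathrm{poly}$ and $c$ is supported on the first $k$ blocks of $f$. We prove this together with its counterpart for $\mathscr B_k$, by induction.

Consider a leg at $a$. Let $b'$ be its next vertex vector and $f'$ the feature vector of the rest of the leg. Put $\zeta_s=\sqrt{RS}\,(C^Tz_1)_s$, which is $a^TN_sb'$ plus noise. If $Q=L_B^*c\in\mathscr B_{k-1}$, then

$$\mathbb E[\zeta_s\zeta_1\,c^T\bar f'\mid a]=\mathbb E\big[(a^TN_sb')(a^TN_1b')(b'^TQb'-\operatorname{tr}Q)\mid a\big]=2a^TN_sQN_1^Ta.$$

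The variable $\zeta_s\zeta_1c^T\bar f'$ is linear in the first $k$ blocks of $f$, with coefficients bounded by $\mathrm{poly}$. For $Q=I$ we use $2\zeta_s\zeta_1$ instead. This proves the claim.

For a list $\mathscr Q$, consider the following two properties.

- $(\mathrm T_m)$: for every unit vector $u$, the matrix with columns $Qu$, $Q\in\mathscr Q\cup\{I\}$, has $\sigma_m\ge1/\mathrm{poly}$.
- $(\mathrm I_r)$: every $Z\in\mathrm{Sym}$ of rank at most $r$ satisfies $\sum_{Q\in\mathscr Q}\langle Q,Z\rangle^2\ge\|Z\|_F^2/\mathrm{poly}$.

Both persist when the list grows, and the empty list has $(\mathrm T_1)$. By the claim, it suffices to prove $(\mathrm I_R)$ for $\mathscr A_\ell$ and $\mathscr B_\ell$. In each step below we condition on the groups before group $k$ and assume the hypothesis for both lists at level $k-1$. We prove the conclusion w.h.p. for $\mathscr A_k$; the proof for $\mathscr B_k$ is symmetric.

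*Step 1: $(\mathrm T_m)$ gives $(\mathrm T_{m'})$ for $m'=\min(\lfloor hm/2\rfloor,\lfloor R/2\rfloor)$.* Fix a unit vector $u$. By $(\mathrm T_m)$, there are combinations $Q_1,\dots,Q_m$ of $\mathscr B_{k-1}\cup\{I\}$, with coefficients bounded by $\mathrm{poly}$, such that the vectors $Q_lN_1^Tu$ are orthonormal. Condition on $N_s^Tu$ for $s$ in group $k$, and project the $hm$ vectors

$$N_s(Q_lN_1^Tu)+N_1Q_l(N_s^Tu)$$

onto $u^\perp$. The results are independent standard normal vectors in $u^\perp$ with fixed shifts. Collect $2m'$ of them in a matrix $M$.

If $\sigma_{m'}(M)\le t$, then $M$ is within $t$ in spectral norm of a matrix of rank less than $m'$. Choose a column basis of maximal volume for that matrix, so that its other columns have coefficients of modulus at most one. Then at least $m'$ other columns of $M$ lie within $m't$ of the span of the chosen columns of $M$. That span has codimension at least $R/2$ in $u^\perp$. For $2Rt\le1$, (3.2) and a union bound over the chosen set give

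$$\mathbb P(\sigma_{m'}(M)\le t)\le4^{m'}(Rt)^{m'R/2}\le(2Rt)^{2R},$$

since $m'\ge4$. Moreover, $\sigma_{m'}(M)\le\mathrm{poly}\cdot\sigma_{m'}([Qu]_{Q\in\mathscr A_k})$. Lemma 3.1, applied to the last singular value as a function of $u$, gives $(\mathrm T_{m'})$.

*Step 2: $(\mathrm T_{\lfloor R/2\rfloor})$ gives $(\mathrm I_2)$.* For $Z\in\mathrm{Sym}$, the inner products with the new members of $\mathscr A_k$ are

$$\langle N_sQN_1^T+N_1QN_s^T,Z\rangle=2\langle N_s,ZN_1Q\rangle.$$

Let $\phi(Z)$ be the norm of the vector of these numbers. Let $M_Z$ be the matrix with columns $\operatorname{vec}(ZN_1Q)$, $Q\in\mathscr B_{k-1}\cup\{I\}$. The $h$ slices in the group are independent, so (3.2) gives

$$\sigma_D(M_Z)\ge1/\mathrm{poly}\quad\Longrightarrow\quad\mathbb P(\phi(Z)\le t)\le(\mathrm{poly}\cdot t)^{hD}. \tag{3.3}$$

If $\|Z\|_F=1$, then $Z$ has a unit eigenvector $u$ with eigenvalue $|\lambda|\ge R^{-1/2}$. Since $u^TZN_1Q=\lambda(QN_1^Tu)^T$, the hypothesis allows $D=\lfloor R/2\rfloor$. As $hD\ge12R$, Lemma 3.1 with $d=6R$ gives $(\mathrm I_2)$.

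*Step 3: for $2\le r<R$, $(\mathrm I_r)$ gives $(\mathrm I_{r'})$ for $r'=\min(R,\lfloor hr/36\rfloor)$.* Put $q=\lfloor r/2\rfloor$. Let $Z\in\mathrm{Sym}$ have unit norm and rank at most $r'$, and let $\alpha=1/\mathrm{poly}$ be sufficiently small.

If $\sigma_q(Z)<\alpha$, then $Z$ is within $\sqrt R\alpha$ of a symmetric matrix of rank less than $q$. The required lower bound then follows from $(\mathrm I_r)$ for $\mathscr A_{k-1}$.

Suppose that $\sigma_q(Z)\ge\alpha$. Let $E$ be an orthonormal basis for the image under $N_1^T$ of the span of $q$ dominant eigenvectors of $Z$. Let $E_\perp$ be an orthonormal basis for its complement. Then $E^TQE_\perp$ is obtained from $ZN_1Q$ by a linear map that does not depend on $Q$ and has norm at most $\mathrm{poly}$. For $Y\in\mathbb R^{q\times(R-q)}$,

$$\langle E^TQE_\perp,Y\rangle=\big\langle Q,\tfrac12(EYE_\perp^T+E_\perp Y^TE^T)\big\rangle.$$

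The last matrix has rank at most $2q\le r$ and norm $\|Y\|_F/\sqrt2$. Hence $(\mathrm I_r)$ for $\mathscr B_{k-1}$ allows $D=q(R-q)\ge rR/6$ in (3.3). Since $hD\ge6Rr'$, Lemma 3.1 applies to the set of these $Z$ with $d=3Rr'$. This proves $(\mathrm I_{r'})$.

Steps 1 and 3 multiply $m$ and $r$ by at least $R^{\gamma/2}$ until they reach $\lfloor R/2\rfloor$ and $R$. Each is therefore needed at most $\lceil2/\gamma\rceil$ times, and $\ell$ levels suffice. The exponents in $\mathrm{poly}$ increase only $\ell$ times. ∎

### 3.3. An eigenvalue-based method for the core.

*Derivation.* Assume first that all moments are known exactly. The three legs at $a$ are independent given $a$. For $Q_l=L_A^*c_l$, (3.1) and the moment formulas for Gaussian quadratic forms give

$$\mathbb E\prod_{l=1}^2c_l^T\bar f^{(l)}=2\operatorname{tr}(Q_1Q_2),\qquad \mathbb E\prod_{l=1}^3c_l^T\bar f^{(l)}=8\operatorname{tr}(Q_1Q_2Q_3). \tag{3.4}$$

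Thus we know $\Sigma=L_AL_A^*$, which has rank $d=R(R+1)/2$. Let $E$ be an orthonormal basis for its dominant $d$-dimensional eigenspace, and put $W=E(E^T\Sigma E)^{-1/2}$. Then $L_A^*W$ is an isometry from $\mathbb R^d$ onto $\mathrm{Sym}$. We identify the two spaces through this unknown isometry. The second formula in (3.4) lets us compute the product $Y\circ Z=(YZ+ZY)/2$ in the coordinates of $\mathbb R^d$.

Draw a standard normal $\Gamma\in\mathbb R^d$. As a symmetric matrix it has eigenvalues $\lambda_1>\dots>\lambda_R$ and a top unit eigenvector $o_1$. The operator $Z\mapsto\Gamma\circ Z$ has eigenvalues $(\lambda_p+\lambda_q)/2$. Its top eigenvector is $P_{11}=o_1o_1^T$, with the sign fixed by $\operatorname{tr}P_{11}^3>0$.

The operator $Z\mapsto P_{11}\circ Z$ has eigenvalues $1$, $\frac12$ and $0$. Every orthonormal basis of its eigenspace for $\frac12$ has the form

$$Y_p=(o_1o_p^T+o_po_1^T)/\sqrt2,\qquad p=2,\dots,R,$$

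where $O_A=[o_1\ \cdots\ o_R]$ is orthogonal. For $p,p'\ge2$, set

$$P_{1p}=P_{p1}=Y_p/\sqrt2,\qquad P_{pp'}=2\,Y_p\circ Y_{p'}-\delta_{pp'}P_{11}. \tag{3.5}$$

Multiplying out shows that $P_{pp'}=(o_po_{p'}^T+o_{p'}o_p^T)/2$ for all $p,p'$. If $a$ is expressed in the basis $O_A$, the computable statistic $\varphi_{pp'}=(WP_{pp'})^T\bar f$ therefore satisfies

$$\mathbb E[\varphi_{pp'}\mid a]=a_pa_{p'}-\delta_{pp'}.$$

The same construction at $b$ gives a basis $O_B$ and statistics $\psi_{qq'}$.

Let $g_{pqk}$ be the entries of the core in these bases, and let $z$ be the fiber on the central edge. Conditional independence and Gaussian integration by parts give

$$\mathbb E[\varphi_{pp'}\psi_{qq'}z_kz_{k'}]=g_{pqk}g_{p'q'k'}+g_{p'q'k}g_{pqk'}+g_{pq'k}g_{p'qk'}+g_{p'qk}g_{pq'k'}. \tag{3.6}$$

The noise does not contribute, because $\varphi$ and $\psi$ are centered.

For $(p',q',k')=(p,q,k)$, the right side is $4g_{pqk}^2$. Relabel so that the largest of these values occurs at $(1,1,1)$. Replacing $O_A$ by $-O_A$ if necessary, we may take $g_{111}>0$. For $(p',q',k')=(1,1,1)$, the right side becomes

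$$g_{pqk}g_{111}+g_{11k}g_{pq1}+g_{p1k}g_{1q1}+g_{1qk}g_{p11}.$$

We solve for the entries with one, then two, then three indices different from 1. In these three rounds the unknown entry has coefficient $4g_{111}$, $2g_{111}$ and $g_{111}$, and all other terms are already known.

**Algorithm 3.1** Core from moments on trees.

*Input:* $\lceil n\log n\rceil$ observed fibers. *Output:* an estimate $\hat{\mathcal G}$.

1. Find $\lceil\sqrt n\rceil$ vertex-disjoint copies of $\mathsf T$ in the observation graph.
2. Estimate the raw moments behind (3.4) and (3.6) by averaging over the copies.
3. For both modes, compute $W$ and the elements (3.5).
4. Solve (3.6) for the core.

**THEOREM 3.3.** *Assume (2.1) and (2.2), with $\kappa$ large in terms of $\gamma$. Algorithm 3.1 runs in time polynomial in $n$. W.h.p. there are orthogonal matrices $O_A,O_B$ such that*

$$\|\hat{\mathcal G}-\mathcal G\cdot_1O_A^T\cdot_2O_B^T\|_F\le R^{-2}.$$

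*Proof.* W.h.p. the graph has at least $\frac12n\log n$ distinct edges and maximum degree at most $\log^2n$. The tree has $t=6\ell+2$ vertices. After deleting at most $t\lceil\sqrt n\rceil$ vertices, more than $2nt$ edges remain. Repeatedly pruning vertices of degree less than $t$ then leaves a nonempty graph of minimum degree at least $t$, in which $\mathsf T$ embeds greedily. Hence step 1 succeeds.

The copies are chosen from the pattern alone. Given $\mathcal G$, they yield independent, identically distributed data. There are at most $\mathrm{poly}$ statistics to average, each with variance at most $\mathrm{poly}$. By Chebyshev's inequality, the total error in the moments is w.h.p. at most $\mathrm{poly}\cdot n^{-1/4}$.

It remains to check stability. The derivation has a bounded number of stages. Each stage evaluates polynomials of bounded degree, finds an invariant subspace of a symmetric matrix, takes a square root, or inverts. All quantities are w.h.p. bounded by $\mathrm{poly}$, and the relevant gaps and pivots are bounded below as follows.

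- The nonzero eigenvalues of $\Sigma$ are at least $1/\mathrm{poly}$, by Lemma 3.2.
- The eigenvalues of $\Gamma$ have density proportional to $e^{-\sum\lambda_p^2/2}\prod_{p<q}(\lambda_p-\lambda_q)$. Integration by parts in $\lambda_1$ shows that $\sum_{q>1}(\lambda_1-\lambda_q)^{-1}$ has the same mean as $\lambda_1$, which is at most $R$. So w.h.p. $\lambda_1-\lambda_2\ge R^{-2}$.
- The distinct eigenvalues of $Z\mapsto P_{11}\circ Z$ differ by at least $\frac12$.
- By (2.4), $\|\mathcal G\|_F^2\ge R/2$. So the largest $g_{pqk}^2$ is at least $1/(2RK)$.

By the Davis–Kahan theorem [19], every orthonormal basis of a computed invariant subspace is close to some orthonormal basis of the exact one. The derivation is valid for every choice of these bases and every nonzero pivot. We may therefore compare the computation with an exact run that makes matching choices. Each stage amplifies the error by at most $\mathrm{poly}$. The final error is at most $\mathrm{poly}\cdot n^{-1/4}$, which is at most $R^{-2}$ for large $\kappa$. ∎

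From now on we absorb $O_A$ and $O_B$ into $A$, $B$ and $\mathcal G$. This changes neither $\mathcal X$ nor the conclusions of Lemma 2.2. We condition on those conclusions and on $\|\hat{\mathcal G}-\mathcal G\|_F\le R^{-2}$.

## 4. Factor estimation given the core.

### 4.1. An SVD-based initialization.

*Derivation.* The estimated core turns a fiber $z$ into the $R\times R$ matrix $\sum_kz_k\hat G_k$. From $F_2$ new observations, we assemble these matrices into an operator on $\mathbb R^{n\times R}$:

$$M(V)=\frac n{F_2}\sum_te_{i_t}e_{j_t}^T\,V\Big(\sum_kz_{tk}\hat G_k\Big)^T. \tag{4.1}$$

Its mean has approximately rank one, so a single pair of singular vectors contains both factor matrices. Let $U_0,V_0\in\mathbb R^{n\times R}$ be its dominant left and right singular vectors, scaled to Frobenius norm $\sqrt{nR}$.

**LEMMA 4.1.** *For every $\delta_0>0$ there is a constant $\kappa_1$ with the following property. If $F_2=\lceil\kappa_1n\rho\log n\rceil$, then w.h.p., after possibly replacing $(A,B)$ by $(-A,-B)$,*

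$$\|U_0-A\|_F+\|V_0-B\|_F\le\delta_0\sqrt{nR}.$$

*Proof.* The mean of (4.1) is $V\mapsto A\sum_kG_k(B^TV/n)\hat G_k^T$. Replacing $\hat G_k$ by $G_k$ changes it by $O(R^{-3/2})$ in operator norm. By (2.5), it is therefore within $o(1)$ of $V\mapsto A\langle B,V\rangle/(nR)$. This operator has rank one and singular value $1+o(1)$.

With probability at least $1-n^{-9/2}$, we have $\|\xi_t\|\le\tau(\sqrt K+3\sqrt{\log n})\le4\sqrt{\rho R}$. We may set larger noise vectors to zero, which preserves their mean. By (2.3), $\|z_t\|\lesssim\sqrt{\rho R}$, and each summand $M_t$ of (4.1) has norm $O(n\rho/F_2)$.

By (2.4), $\mathbb E[\|z_t\|^2\mid i_t]\lesssim R$. The operator $\sum_t\mathbb EM_tM_t^*$ is block diagonal, so by (2.3) its norm is at most a constant times

$$F_2\cdot\frac{n^2}{F_2^2}\cdot\frac1n\cdot\frac\rho R\cdot R=\frac{n\rho}{F_2}.$$

The same holds for $\sum_t\mathbb EM_t^*M_t$. The matrix Bernstein inequality [20] gives $\|M-\mathbb EM\|_2\lesssim\kappa_1^{-1/2}$ w.h.p. Wedin's theorem [19] completes the proof. ∎

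### 4.2. A stochastic gradient refinement.

*Derivation.* We now refine the factors and the core together. For $\theta=(U,V,\mathcal H)$, put

$$\mathcal T(\theta)=\mathcal H\cdot_1U\cdot_2V,\qquad\|\theta\|^2=\frac{\|U\|_F^2+\|V\|_F^2}n+\|\mathcal H\|_F^2.$$

Gradients and adjoints with respect to $\theta$ refer to this norm.

We first remove the change-of-basis ambiguity. On pairs $(X,Y)$ of $R\times R$ matrices with $\operatorname{tr}Y=0$, define $\Lambda_{\mathcal H}(X,Y)=(XH_k+H_kY)_k$. The cross term in its squared norm is $2\langle X,\sum_kH_kYH_k^T\rangle$. Hence, for $\mathcal H$ as in Lemma 2.2, (2.4) and (2.5) give

$$\|\Lambda_{\mathcal H}(X,Y)\|_F^2=(1+o(1))(\|X\|_F^2+\|Y\|_F^2). \tag{4.2}$$

Write $\Lambda=\Lambda_{\hat{\mathcal G}}$. Let $\mathcal K$ be the set of $\theta$ for which

- $U$ and $V$ have spectral norm at most $2\sqrt n$ and row norms at most $4\sqrt R$;
- $\Lambda^*(\mathcal H-\hat{\mathcal G})=0$ and $\|\mathcal H-\hat{\mathcal G}\|_F\le1/R$.

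Define the map $\operatorname{clip}$ as follows. It caps the singular values of $U$ and $V$, and then shortens the rows that are too long. It also projects $\mathcal H-\hat{\mathcal G}$ onto $\ker\Lambda^*$, and then onto the ball of radius $1/R$. This composition of convex projections is nonexpansive, maps into $\mathcal K$ and fixes $\mathcal K$ pointwise.

The remaining scaling ambiguity between $U$ and $V$ is controlled by the affine function $p(\theta)=\langle V-V_0,V_0\rangle/(n\sqrt R)$, whose gradient has norm one.

**LEMMA 4.2.** *Assume the conclusion of Lemma 4.1 with $\delta_0$ small. There is a point $\theta_*=(A_*,B_*,\mathcal G_*)\in\mathcal K$ with $\mathcal T(\theta_*)=\mathcal X$ and $p(\theta_*)=0$. It satisfies $\|\theta_*-(U_0,V_0,\hat{\mathcal G})\|\lesssim\delta_0\sqrt R$, and all singular values of $A_*/\sqrt n$ and $B_*/\sqrt n$ are $1+O(\delta_0)$.*

*Proof.* Let $\Psi(X,Y)=\Lambda^*\big(((I+X)G_k(I+Y)-\hat G_k)_k\big)$. Then $\|\Psi(0)\|\lesssim R^{-2}$. By (4.2), the derivative of $\Psi$ is within $o(1)$ of the identity on a ball of radius $O(R^{-2})$. The contraction mapping theorem gives a zero $(X,Y)$ in such a ball. Set

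$$G_{*k}=(I+X)G_k(I+Y),\qquad A_*=t^{-1}A(I+X)^{-1},\qquad B_*=tB(I+Y)^{-T},$$

with $t$ chosen so that $\langle B_*,V_0\rangle=nR$. By Lemma 4.1, $t=1+O(\delta_0)$. The claims now follow from Lemma 2.2. ∎

Write $\theta=\theta_*+\Delta$ with $\Delta=(\Delta_U,\Delta_V,\Delta_{\mathcal H})$, and expand

$$\mathcal T(\theta)=\mathcal X+\mathcal T_1+\mathcal T_2+\mathcal T_3,$$

where $\mathcal T_m$ is homogeneous of degree $m$ in $\Delta$. For a distribution $\pi$ on index pairs, let $\|\mathcal Y\|_\pi^2=\mathbb E_\pi\|y_{ij:}\|^2$ and

$$\mathcal E_\pi(\Delta)=\|\mathcal T_1\|_\pi^2+p(\theta)^2.$$

This is a quadratic form in $\Delta$. Let $\pi_0$ be the uniform distribution.

**LEMMA 4.3.** *In the setting of Lemma 4.2, there is an absolute constant $\mu>0$ such that $\mathcal E_{\pi_0}(\Delta)\ge2\mu\|\Delta\|^2$ whenever $\Lambda^*\Delta_{\mathcal H}=0$. Moreover, for $\theta\in\mathcal K$,*

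$$\|\mathcal T_1\|_{\pi_0}\lesssim\|\Delta\|,\qquad\|\mathcal T_2\|_{\pi_0}+\|\mathcal T_3\|_{\pi_0}\le\big(\|\Delta\|/\sqrt R+o(1)\big)\|\Delta\|.$$

*Proof.* Decompose $\Delta_U=A_*X+U_\perp$ and $\Delta_V=B_*(Y+yI)^T+V_\perp$, with $A_*^TU_\perp=B_*^TV_\perp=0$ and $\operatorname{tr}Y=0$. The $k$th slice of $\mathcal T_1$ is the orthogonal sum

$$A_*\big((X+yI)G_{*k}+G_{*k}Y+(\Delta_{\mathcal H})_k\big)B_*^T+U_\perp G_{*k}B_*^T+A_*G_{*k}V_\perp^T.$$

The tensor $\Delta_{\mathcal H}$ is orthogonal to the range of $\Lambda$, and $\|\Lambda-\Lambda_{\mathcal G_*}\|_2=o(1)$. By (2.4) and (4.2), $\|\mathcal T_1\|_{\pi_0}^2$ is therefore within a factor two of

$$\|X+yI\|_F^2+\|Y\|_F^2+\|\Delta_{\mathcal H}\|_F^2+(\|U_\perp\|_F^2+\|V_\perp\|_F^2)/n.$$

Since $\langle B_*,V_0\rangle=nR$, we also have $p(\theta)=y\sqrt R+O(\|\mathcal T_1\|_{\pi_0})$. This controls $\|yI\|_F$ and proves the claims on $\mathcal E_{\pi_0}$ and $\mathcal T_1$.

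For $\theta\in\mathcal K$ we have $\|\Delta_{\mathcal H}\|_F\le2/R$ and $\|\Delta_U\|_2,\|\Delta_V\|_2\le4\sqrt n$. The terms of $\mathcal T_2$ and $\mathcal T_3$ that contain $\Delta_{\mathcal H}$ thus have norm $O(\|\Delta\|/R)$. The only other term is $\mathcal G_*\cdot_1\Delta_U\cdot_2\Delta_V$.

The matrices $\Sigma_U=\Delta_U^T\Delta_U/n$ and $\Sigma_V=\Delta_V^T\Delta_V/n$ have trace at most $\|\Delta\|^2$ and spectral norm at most 16. Their Frobenius norms are therefore at most $4\|\Delta\|$. By (2.5), the squared norm of the remaining term is

$$\Big\langle\Sigma_U,\sum_kG_{*k}\Sigma_VG_{*k}^T\Big\rangle\le\|\Delta\|^4/R+o(1)\|\Delta\|^2.\qquad∎$$

Call a pair $(\pi,r)$ *regular* if every $\theta\in\mathcal K$ with $\|\Delta\|\le r$ satisfies

$$\mathcal E_\pi\ge\mu\|\Delta\|^2,\qquad2\|\mathcal T_2\|_\pi+3\|\mathcal T_3\|_\pi\le\tfrac1{10}\sqrt{\mathcal E_\pi}. \tag{4.3}$$

By Lemma 4.3, $(\pi_0,\delta\sqrt R)$ is regular for a small absolute constant $\delta$.

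Let $J_{ij}$ be the derivative at $\theta$ of the fiber $\mathcal T(\theta)_{ij:}=\mathcal H(u_i,v_j)$. On $\mathcal K$, (2.3) and (2.4) give

$$\|J_{ij}\|_2^2\lesssim n\rho+R^2\lesssim n\rho,\qquad\|J_{ij}\|_F^2\lesssim nR+KR^2\lesssim nR. \tag{4.4}$$

An observation $z$ at position $(i,j)$ is used in the update

$$\theta\leftarrow\operatorname{clip}(\theta-\eta g),\qquad g=J_{ij}^*\big(\mathcal T(\theta)_{ij:}-z\big)+p(\theta)\nabla p. \tag{4.5}$$

**LEMMA 4.4.** *Let $(\pi,r)$ be regular, and let $\eta\le c_0/(n\rho)$ for a small absolute constant $c_0$. Start at $\theta_0\in\mathcal K$ and perform $T$ updates (4.5), with independent positions drawn from $\pi$ and independent noise. Let $\mathsf E$ be the event that $\|\Delta_t\|\le r$ for all $t\le T$. Then, with $\nu=O(\tau^2nR)$,*

$$\mathbb P(\mathsf E^c)\le\frac{\|\Delta_0\|^2+T\eta^2\nu}{r^2},\qquad\mathbb E\big[\|\Delta_T\|^2\mathbf 1_{\mathsf E}\big]\le e^{-\mu\eta T}\|\Delta_0\|^2+\frac{\eta\nu}\mu.$$

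*Proof.* Suppose that $\|\Delta\|\le r$. By (4.3),

$$\langle\mathbb Eg,\Delta\rangle=\langle\mathcal T_1+\mathcal T_2+\mathcal T_3,\ \mathcal T_1+2\mathcal T_2+3\mathcal T_3\rangle_\pi+p(\theta)^2\ge\tfrac34\mathcal E_\pi.$$

By (4.3) and (4.4), $\mathbb E\|g\|^2\le O(n\rho)\,\mathcal E_\pi+\nu$. Since $\operatorname{clip}$ is nonexpansive and fixes $\theta_*$, the next error $\Delta'$ satisfies

$$\mathbb E\|\Delta'\|^2\le\|\Delta\|^2-\eta\mathcal E_\pi+\eta^2\nu\le(1-\mu\eta)\|\Delta\|^2+\eta^2\nu.$$

Stop the process when it first leaves the ball of radius $r$. Markov's inequality for the stopped process gives the first bound. Iterating the recursion on the event that no exit has occurred gives the second. ∎

## 5. MLSVD from a nearly minimal number of fibers.

### 5.1. Algorithm.

The three stages use disjoint batches of observations.

**Algorithm 5.1** Completion with the core computed first.

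*Input:* $F$ observed fibers, the ranks and a tolerance. *Output:* an estimate $\hat{\mathcal X}$ in Tucker form.

1. Compute $\hat{\mathcal G}$ from the first $\lceil n\log n\rceil$ observations by Algorithm 3.1.
2. Compute $U_0,V_0$ from the next $\lceil\kappa_1n\rho\log n\rceil$ observations by (4.1).
3. Starting at $\operatorname{clip}(U_0,V_0,\hat{\mathcal G})$, apply (4.5) once for each remaining observation.
4. If the data are noiseless, continue (4.5) with observations redrawn uniformly from the batch of step 3.
5. Return $\hat{\mathcal X}=\mathcal T(\theta)$.

The step sizes are specified in the proof below. The MLSVD of $\hat{\mathcal X}$ follows from QR factorizations of $U$ and $V$ and an MLSVD of the resulting small core. In operation counts, an SVD or symmetric eigenvalue decomposition is counted at its usual cubic cost.

### 5.2. Recovery guarantee.

**THEOREM 5.1.** *Fix $\gamma\in(0,1]$ and $\beta\in(0,1)$. There is a constant $\kappa=\kappa(\gamma,\beta)$ such that the following holds under (2.1) and (2.2). Let $0<\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$.*

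1. *If $\sigma=0$ and*
$$F\ge\kappa\,n\,(1+R/S)\log n,$$
*then with probability at least $1-\beta$ Algorithm 5.1 returns $\hat{\mathcal X}$ with $\|\hat{\mathcal X}-\mathcal X\|_F\le\varepsilon\|\mathcal X\|_F$. If the fibers are first compressed to their span, (2.2) is needed only with $K$ replaced by $S$.*

2. *If $\sigma\le1$ and $F\ge\kappa\,n(1+R/S)(\log n+L+\sigma^2L^2)$, then with probability at least $1-\beta$ steps 1–3 yield*
$$\frac{\|\hat{\mathcal X}-\mathcal X\|_F^2}{\|\mathcal X\|_F^2}\le\varepsilon^2+\kappa\,\sigma^2L\,\frac{nR}{FK}.$$

*The number of operations is polynomial in $n$, $K$, $F$ and $L$, with a degree that does not depend on $R$ or $S$.*

*Proof.* The conclusions of Lemma 2.2, Theorem 3.3 and Lemma 4.1 fail with probability $o(1)$. This is at most $\beta/8$ for large $\kappa$, since $R\ge\kappa$. By Lemma 4.2, we may choose $\delta_0$ so that the starting point of step 3 satisfies $\|\Delta_0\|^2\le\beta\delta^2R/8$.

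Lemma 2.2 gives $\|\mathcal X\|_{\pi_0}^2\ge R/2$. Together with Lemma 4.3, this shows that

$$\|\mathcal T(\theta)-\mathcal X\|_F^2/\|\mathcal X\|_F^2\lesssim\|\Delta\|^2/R\qquad\text{for }\theta\in\mathcal K,\ \|\Delta\|\le\delta\sqrt R. \tag{5.1}$$

We prove part 2 first. Step 3 has $T\ge F/2$ observations, which are independent of $\theta_*$ and $\mathcal K$. Take $\eta=\kappa_2L/T$, where $\kappa_2$ is large in terms of $\beta$. For large $\kappa$, the assumption on $F$ gives $\eta\le c_0/(n\rho)$. Since $R/K\le\rho$, it also gives

$$\frac{T\eta^2\nu}{\delta^2R}=O\Big(\kappa_2^2\,\sigma^2L^2\frac{nR}{TK}\Big)\le\frac\beta8.$$

Apply Lemma 4.4 with $(\pi_0,\delta\sqrt R)$, and then Markov's inequality. Outside an event of probability at most $3\beta/8$, the iterates stay in the ball and

$$\frac{\|\Delta_T\|^2}R\lesssim e^{-\mu\kappa_2L}+\frac{\kappa_2}\beta\,\sigma^2L\frac{nR}{FK}. \tag{5.2}$$

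With (5.1), this proves part 2.

For part 1, run step 3 with tolerance $n^{-4}$. This needs $O(n\rho\log n)$ fibers, and (5.2) gives $\|\Delta_T\|\le n^{-3}$. Let $\pi$ be the empirical distribution of the positions in that batch. We claim that w.h.p. $(\pi,n^{-2})$ is regular.

The space of $\Delta$ with $\Lambda^*\Delta_{\mathcal H}=0$ has dimension at most $n^2$. On this space, $\mathcal E_\pi$ is an average of $T$ independent positive semidefinite forms with mean $\mathcal E_{\pi_0}$. By (4.4) and Lemma 4.3, each form is at most $O(n\rho)\,\mathcal E_{\pi_0}$. The matrix Chernoff inequality [20] therefore gives $\mathcal E_\pi\ge\frac12\mathcal E_{\pi_0}\ge\mu\|\Delta\|^2$ w.h.p.

Each row of $\Delta_U$ and $\Delta_V$ has norm at most $\sqrt n\|\Delta\|$. For $\|\Delta\|\le n^{-2}$, every fiber of $\mathcal T_2$ and $\mathcal T_3$ thus has norm $O(n\|\Delta\|^2)=o(\|\Delta\|)$. This proves the claim.

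In step 4, take $\eta=c_0/(n\rho)$ and perform $O(n\rho L)$ updates. By Lemma 4.4, the iterates leave the ball with probability at most $n^{-2}$. The same lemma, Markov's inequality and (5.1) show that w.h.p. the final relative error is at most $\varepsilon$. No new fibers are used.

It remains to justify the compression. The slices of $\mathcal N$ are almost surely linearly independent. Hence $S$ noiseless fibers on disjoint edges almost surely span $\operatorname{range}(C)$, and w.h.p. the first batch contains such edges. Choose an orthonormal basis that depends only on this subspace. In that basis the data follow (2.1) with $K=S$.

Finally, all arrays in the algorithm have size polynomial in $n$, $K$ and $F$, and there are at most $F+O(n\rho L)$ updates. ∎

For multilinear rank $(R,R,R)$ with $R$ a small power of $n$, the algorithm needs only $O(\log n)$ fibers per slice on average. By Proposition 2.1, the first two unfoldings then have no fully observed submatrix of rank $R$. Each frontal slice also has far fewer observed entries than a rank-$R$ matrix has parameters.

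## 6. Conclusion.

For Gaussian tensors in the range (2.2), polynomial-time completion from random single-mode fibers is possible within a logarithmic factor of the number of fibers needed for uniqueness. If $S\ge R$, it is possible within a constant factor. The saving comes from computing the core first. The core is shared by all fibers, so it can be learned from many small trees, and it then couples the frontal slices in one singular value problem.

We have not optimized the exponent $\kappa$, and we make no claim about performance at practical sizes. The moment identities use the Gaussian law of the factors. It remains open whether the same number of fibers suffices for arbitrary incoherent factors, as it does in matrix completion [8, 9], or for ranks comparable to $n$.
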